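# Shallow Networks on the Sphere Gain a Logarithm in Uniform Approximation

Claude

*Autonomous unpublished manuscript*

We consider networks with one hidden layer of $n$ threshold, ReLU, or ReLU$^k$ neurons on the sphere of dimension $d\ge2$. We prove that they approximate Hölder and Sobolev classes of smoothness $s$, in the uniform norm, with the exact order $(n\log n)^{-s/d}$. Thus the classical order $n^{-s/d}$ is not optimal, and the logarithm in the lower bounds obtained by counting is real. For the class of bounded densities studied by Makovoz, threshold networks with polynomial arguments of any fixed degree $l\ge2$ have the exact order $(n\log n)^{-1/2-1/(2d)}$.

## 1

For an integer $k\ge0$, let $\sigma_k(t)=t^k$ for $t\ge0$ and $\sigma_k(t)=0$ for $t<0$. Thus $\sigma=\sigma_0$ is the unit step and $\sigma_1$ is the ReLU. We study uniform approximation by the networks
$$\sum_{j=1}^n a_j\sigma_k(v_j\cdot x+b_j)\tag{1}$$
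and by the polynomial threshold networks
$$\sum_{j=1}^n a_j\sigma(P_j(x)),\qquad \deg P_j\le l.\tag{2}$$
No restriction is placed on the parameters.

Let $D$ be the unit ball of $\mathbf R^d$, and let $\mathcal M$ be the class of functions
$$f(x)=\int_{|v|=1}\int_{-1}^1c(v,b)\,\sigma(v\cdot x+b)\,db\,dv,\qquad |c|\le1,\quad x\in D,$$
where $dv$ is the normalized surface measure. Makovoz [9] proved that the networks (1) with $k=0$ approximate $\mathcal M$ uniformly with error $O(n^{-1/2-1/(2d)}\sqrt{\log n})$, improving for this class the estimate $O(n^{-1/2})$ of Barron [2]. He expected the logarithm to be removable, and he pointed out that his method extends to the networks (2). The logarithm was removed by Ma, Siegel, and Xu [7], using a theorem of Matoušek [11]. Siegel [16] treated all $k$.

For Sobolev classes on $D$, the order $n^{-s/d}$ was obtained, in various norms and for $s\le k+(d+1)/2$, by Petrushev [13], Yang and Zhou [20], and Mao, Siegel, and Xu [10]; see also Bach [1]. The lower estimates come from counting sign patterns, as in Warren [19] and Maiorov and Meir [8]. They give only $(n\log n)^{-s/d}$. This gap is stated as an open problem in [10, 16].

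There is a reason to suspect that the logarithm is a defect of the counting argument. No method that selects $O(n)$ parameters continuously can improve on $n^{-s/d}$, by DeVore, Howard, and Micchelli [5]. A logarithmic gain is known for ReLU networks with several hidden layers [15], but there the extra layers are used to decode binary digits from the weights.

We show that on the sphere a single hidden layer attains the counting bound. Let $\mathbb S^d$ be the unit sphere of $\mathbf R^{d+1}$. For a class $U$ of functions on $\mathbb S^d$, let $E_n(U)$ be the supremum over $f\in U$ of the uniform distance from $f$ to the networks (1).

**THEOREM 1.** *Let $d\ge2$, $k\ge0$, $2\le p\le\infty$, and $d/p<s<(k+1)d$. Let $U$ be the unit ball of the Sobolev space $W_p^s(\mathbb S^d)$, or of a Besov space $B^s_{p,q}(\mathbb S^d)$, $1\le q\le\infty$. Then*
$$E_n(U)\asymp(n\log n)^{-s/d},\qquad n\ge2.\tag{3}$$

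For $p=\infty$ this includes the Hölder classes. For classes on $D$, define $E_n^l$ in the same way by means of the networks (2).

**THEOREM 2.** *For all $d\ge2$ and $l\ge2$,*
$$E_n^l(\mathcal M)\asymp(n\log n)^{-1/2-1/(2d)}.\tag{4}$$
*For the unit ball of $W_p^s(D)$ with $2\le p\le\infty$ and $d/p<s<d$, the order of $E_n^l$ is $(n\log n)^{-s/d}$. Both upper estimates are attained with polynomials of the form $a|x|^2+v\cdot x+b$.*

*Remarks.* (1) Thus one extra parameter in each neuron moves the logarithm in Makovoz's estimate from the numerator to the denominator. Any further fixed increase of the degree affects only the constant.

(2) The condition $d\ge2$ is necessary. On a circle, (1) is a piecewise trigonometric polynomial with $O(n)$ changes of sign, so the error is at least $cn^{-s}$. For $k=0$ the condition $s<d$ is also necessary: on a great circle (1) takes only $O(n)$ values, so the error is at least $c/n$.

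(3) We make no claim about $l=1$ on the ball, or about $p<2$.

The main step is to approximate an arbitrary function with $N$ degrees of freedom by $O(N/\log N)$ spherical waves. A saving of this size is familiar for random dictionaries, in the theory of sparse regression codes [18]. Here the dictionary is fixed and the function is arbitrary. We therefore write
$$F=(1-\theta^{-1}1_V)F+\theta^{-1}1_VF,$$
where $V$ is a random union of small cubes, of density $\theta$. The first term is random enough for the saving to occur. The second is larger than $F$, but it has fewer degrees of freedom, and we treat it again on a smaller scale.

Several ingredients are borrowed. Sampling from a representation is Maurey's method, as used in [9]. Cancelling terms of a Riesz product by averaging over a parameter is a device of Méla [12]. Repeated truncation of a random error comes from de Leeuw, Kahane, and Katznelson [4]. Repeated correction of network errors also appears in [3].

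Section 2 contains the approximation by waves. In Section 3 we turn the waves into neurons. Section 4 contains the lower estimates and the proof of Theorem 2. Constants $c,C$ may change from line to line and may depend on the fixed parameters. An estimate involving $M$ holds for every $M>0$, with a constant depending on $M$. We write $\mathbf E$ and $\mathbf P$ for expectation and probability.

## 2

Fix smooth radial functions $\kappa,\kappa^*:\mathbf R^d\to[0,1]$, supported in $1/8<|\omega|<3$, such that $\kappa=1$ for $1/2\le|\omega|\le2$ and $\kappa^*=1$ on the support of $\kappa$. Put
$$W_t(x)=(2\pi)^{-d}\int\kappa(\omega)e^{it|\omega|+ix\cdot\omega}\,d\omega,$$
and define $W_t^*$ in the same way with $\kappa^*$. These functions are radial. The asymptotic expansion of Bessel functions and integration by parts give the standard estimate
$$|W_t(x)|+|W_t^*(x)|\le Ct^{-(d-1)/2}\bigl(1+\bigl||x|-t\bigr|\bigr)^{-M},\qquad t\ge1.\tag{5}$$

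We work in the complex space $\ell_2(\mathbf Z^d)$, with norm $\|\cdot\|$ and the real scalar product $\langle F,G\rangle=\operatorname{Re}\sum F\bar G$. An *$r$-cube* is a set $rz+\{0,\dots,r-1\}^d$ with $z\in\mathbf Z^d$. For a cube $Q$ and an odd integer $A$, the concentric cube with $A$ times the side is denoted by $AQ$.

Let $m=(2d+10)(d+1)+2$, let $r$ be a large integer, and put $\rho=r^m$. For integers $\rho<t\le2\rho$, let $u_t(y)=W_t^*(y)$ if $||y|-t|\le r$, and $u_t(y)=0$ otherwise. By (5),
$$\sum_{y\in\mathbf Z^d}|W_t^*(y)-u_t(y)|\le\rho^{-2}.\tag{6}$$
For $\alpha=(c,t,\zeta)$, with $c\in\mathbf Z^d$ and $\zeta\in\{1,i\}$, put $a_\alpha=\zeta u_t(\cdot-c)$. Then $\|a_\alpha\|\le1$. The operator
$$SF=\rho^{-1}\sum_\alpha\langle F,a_\alpha\rangle a_\alpha$$
is a convolution with symbol $\rho^{-1}\sum_t|\hat u_t|^2$. By (6), this symbol differs from $(\kappa^*)^2$ by at most $3\rho^{-2}$ on $[-\pi,\pi]^d$.

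**LEMMA 1.** *Let $0<\theta<1$, $\tau>0$, and $r\ge r_0(d,\theta)$. Let $F$ be supported in a $\rho$-cube $Q$, and put*
$$\mu^2=\tau^2+\rho^{-d}\|F\|^2,\qquad F^\sharp=F1_{\{|F|>r\mu\}},\qquad F^\flat=F-F^\sharp.$$
*Form $V$ by selecting the $r$-cubes of $Q$ independently with probability $\theta$, and put $F''=\theta^{-1}1_VF^\flat$. There is a random finite list of terms $\gamma a_\alpha$, with $\gamma\in\mathbf R$, $c\in7Q$, and repetitions allowed, that has the following properties. The constant $C$ depends only on $d$.*

(i) *The expected length of the list is at most $C\rho^d\mu^2/(\tau^2\theta\log r)$.*

(ii) *For each $\alpha$, the expected sum of $\gamma^2$ over the terms with index $\alpha$ is at most $C\tau^2/\rho$.*

(iii) *Let $\Gamma_\alpha$ be the sum of $\gamma$ over those terms. Then $\mathbf E\sum\Gamma_\alpha^2\le C\rho^d\mu^2$. The function*
$$F'=S(F^\flat-F'')-\sum_\alpha\Gamma_\alpha a_\alpha$$
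*is supported in $13Q$, and $\mathbf E\|F'\|^2\le C\tau^2\rho^d+\|F\|^2/r$.*

*Proof.* Only the $O(\rho^{d+1})$ indices $\alpha$ with $c\in7Q$ are used below; the other $a_\alpha$ vanish on $Q$. This gives the assertion about the support of $F'$.

For an $r$-cube $J\subset Q$, put
$$\xi_J=1-\theta^{-1}1_{\{J\subset V\}},\qquad b_J(\alpha)=\langle1_JF^\flat,a_\alpha\rangle.$$
The $\xi_J$ are independent and centered, with $|\xi_J|\le1/\theta$ and $\mathbf E\xi_J^2\le1/\theta$. We have
$$S(F^\flat-F'')=\rho^{-1}\sum_\alpha\Bigl(\sum_J\xi_Jb_J(\alpha)\Bigr)a_\alpha,\tag{7}$$
and by (5),
$$|b_J(\alpha)|\le Cr^{d+1}\rho^{-(d-1)/2}\mu.\tag{8}$$
Define $\lambda_\alpha>0$ by
$$\lambda_\alpha^2=\frac{\theta\log r}{\mu^2+\sum_Jb_J(\alpha)^2}.$$
Since $\rho^{-1}\sum_\alpha b_J(\alpha)^2=\langle S1_JF^\flat,1_JF^\flat\rangle\le4\|1_JF\|^2$, we obtain
$$\rho^{-1}\sum_\alpha\lambda_\alpha^{-2}\le\frac{C\rho^d\mu^2}{\theta\log r}.\tag{9}$$

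By (8) and $d\ge2$, we have $\lambda_\alpha|b_J(\alpha)|\le\theta$ for large $r$. Hence for $-1\le z\le1$ the product
$$\Pi_\alpha(z)=\prod_J\bigl(1+z\lambda_\alpha b_J(\alpha)\xi_J\bigr)$$
is nonnegative and has expectation 1.

Let $m_1=m(d+1)$. Fix distinct $z_0,\dots,z_{m_1}\in[-1,1]$. Choose real $e_0,\dots,e_{m_1}$ so that $\sum_ie_iz_i^j$ equals 1 for $j=1$ and 0 for all other $0\le j\le m_1$. Put $\Theta_\alpha=\sum_ie_i\Pi_\alpha(z_i)$. Then
$$\mathbf E|\Theta_\alpha|\le C,\qquad \Theta_\alpha=\lambda_\alpha\sum_J\xi_Jb_J(\alpha)+Z_\alpha,\tag{10}$$
where $Z_\alpha$ contains only monomials of degree greater than $m_1$ in the $\xi_J$.

We show that the $Z_\alpha$ contribute little. Put
$$h_{\alpha\alpha'}=\theta^{-1}\lambda_\alpha\lambda_{\alpha'}\sum_J|b_J(\alpha)b_J(\alpha')|.$$
By the Cauchy–Schwarz inequality, $h_{\alpha\alpha'}\le\log r$. Distinct monomials are orthogonal, so
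$$|\mathbf EZ_\alpha Z_{\alpha'}|\le C\sum_{j>m_1}\frac{h_{\alpha\alpha'}^j}{j!}\le Cr,\qquad \mathbf E\Theta_\alpha^2\le Cr.\tag{11}$$

Let $H=r^{2d+10}$ and suppose that $|c-c'|+|t-t'|\ge H$. Every cube with $b_J(\alpha)b_J(\alpha')\ne0$ lies in the set
$$\{y:\ ||y-c|-t|\le Cr,\ \ ||y-c'|-t'|\le Cr\}.$$
This set is empty unless $|c-c'|\ge H/3$. Subtracting the relations $|y-c|^2=t^2+O(r\rho)$ and $|y-c'|^2=t'^2+O(r\rho)$, we see that it lies in a slab of width $Cr\rho/H$. Such a slab contains at most the fraction $C(r/H)^{1/2}$ of any sphere of radius comparable to $\rho$. The number of cubes in question is therefore at most $Cr^{1-d}\rho^{d-1}(r/H)^{1/2}$. By (8),
$$h_{\alpha\alpha'}\le Cr^{d+4}H^{-1/2}=C/r.$$

Using (11) separately for near and distant pairs, we get for every $\alpha$
$$\sum_{\alpha'}|\mathbf EZ_\alpha Z_{\alpha'}|\le CH^{d+1}r+C\rho^{d+1}r^{-m_1}\le C\rho/r.$$
The inequality $2\lambda_\alpha^{-1}\lambda_{\alpha'}^{-1}\le\lambda_\alpha^{-2}+\lambda_{\alpha'}^{-2}$ and (9) now give, for large $r$,
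$$\mathbf E\Bigl\|\rho^{-1}\sum_\alpha\lambda_\alpha^{-1}Z_\alpha a_\alpha\Bigr\|^2\le\frac{C}{\rho r}\sum_\alpha\lambda_\alpha^{-2}\le\frac{\rho^d\mu^2}{r}.\tag{12}$$

It remains to sample. Given $V$, take independent Poisson variables $n_\alpha$ with means $|\Theta_\alpha|/(\rho\tau^2\lambda_\alpha^2)$. Put on the list $n_\alpha$ copies of $\tau^2\lambda_\alpha(\operatorname{sgn}\Theta_\alpha)a_\alpha$. Then (i) follows from (9) and (10).

The conditional mean of $\Gamma_\alpha$ is $\Theta_\alpha/(\rho\lambda_\alpha)$. Its conditional variance and the conditional mean of the sum in (ii) both equal $\tau^2|\Theta_\alpha|/\rho$. This proves (ii). The expected sum of all the conditional variances is at most $C\tau^2\rho^d$. The first estimate in (iii) now follows from (9) and (11), and the second from (7), (10), and (12). ∎

For a large number $T$, define
$$\mathcal WF=\sum_{y\in\mathbf Z^d}F(y)W_T(\cdot-y).$$
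Taking Fourier transforms, we see that
$$\|\mathcal WF\|_{L_2}\le\|F\|,\qquad \mathcal W\bigl(W_t^*(\cdot-c)\bigr)=W_{T+t}(\cdot-c).\tag{13}$$

In the next lemma, the weight $w_j$ will determine how many neurons are spent on the $j$th wave.

**LEMMA 2.** *Let $0<\beta,\delta<1$ and $T\ge T_0(d,\beta,\delta)$. Let $F$ be supported in $|y|\le3T$, with $\|F\|^2\le T^d$. There are finitely many $\gamma_j\in\mathbf C$, centers $|c_j|\le4T$, radii $t_j\in[T,2T]$, and weights $w_j\ge1$ such that*
$$\Bigl\|\mathcal WF-\sum_j\gamma_jW_{t_j}(\cdot-c_j)\Bigr\|_{L_2}\le\delta T^{d/2},\qquad \sum_jw_j\le\frac{CT^d}{\log T},\tag{14}$$
*and, for all $x\in\mathbf R^d$,*
$$\sum_j\frac{|\gamma_j|^2w_j^{-1-\beta}}{(1+||x-c_j|-t_j|)^2}\le CT^{d-1},\qquad |\gamma_j|\le T^{1/4}w_j.\tag{15}$$
*Here $C=C(d,\beta,\delta)$.*

*Proof.* Put $\rho_l=2^{m^{2K-l}}$ for $0\le l\le K$, where $K$ is the largest integer for which $\rho_0^{d+1}\le\sqrt T$. Then
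$$\rho_l=\rho_{l+1}^m,\qquad \log\rho_l\asymp m^{-l}\log T,\qquad m^{2K}\asymp\log T.$$
Also, $\rho_K$ grows faster than any exponential of $K$.

Small constants $\theta$ and $\varepsilon$ will be fixed below, in this order, and then $T$ is taken large. Cover the ball $|y|\le3T$ by $\rho_0$-cubes, which we call *initial*. We perform the following construction independently for each initial cube $Q$. Put $B=\rho_0^d+\|1_QF\|^2$. The sum of these numbers over all initial cubes is at most $CT^d$.

*The recursion.* For a word $\nu$ in the letters 1 and 2, let $i$ be the number of 1's and $l$ the number of 2's. We construct a function $F_\nu$ supported in a union $V_\nu$ of $\rho_l$-cubes. For the empty word these are $1_QF$ and $Q$.

A word that has been reached is *active* if $i\le l<K$. For an active word, apply Lemma 1 to the restriction of $F_\nu$ to each cube of $V_\nu$, using fresh randomness and
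$$\rho=\rho_l,\qquad r=\rho_{l+1},\qquad \tau^2=\varepsilon^{i+1}\theta^{-2l}.$$
Let $F_{\nu1}$ be the sum of the resulting functions $F'$, and $V_{\nu1}$ the union of the cubes enlarged 13 times. Let $F_{\nu2}$ be the sum of the functions $F''$, and $V_{\nu2}$ the union of the selected $r$-cubes.

The recursion stops at words with $i=l+1$ or $l=K$. At most $4^{l+1}$ words of level $l$ occur. Since $\sum_l6(l+1)\rho_l\le7\rho_0$, all supports and centers lie in $15Q$.

There is a constant $C_0\ge13^d$, depending only on $d$, such that
$$\mathbf P(y\in V_\nu)\le C_0^i\theta^l\quad\text{for every }y,\qquad \mathbf E\|F_\nu\|^2\le(C_0\varepsilon)^i\theta^{-l}B.\tag{16}$$
Indeed, appending the letter 2 multiplies the probability by $\theta$ and the expected squared norm by at most $1/\theta$. Appending the letter 1 multiplies the bound for the probability by at most $13^d$. By Lemma 1(iii), it also gives
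$$\mathbf E\|F_{\nu1}\|^2\le13^d\bigl(C\tau^2\mathbf E|V_\nu|+\rho_K^{-1}\mathbf E\|F_\nu\|^2\bigr).$$
Thus (16) follows by induction once $\rho_K^{-1}\le\varepsilon$.

Put $A=4C_0m^2$. Fix $\theta$ so small that $(A\theta)^{1+\beta}\le\theta/A$, and require $C_0\varepsilon\le\theta/64$.

*The waves and their weights.* Each application of Lemma 1 gives the identity
$$F=F^\sharp+F'+F''+\sum_\alpha\Gamma_\alpha a_\alpha+(I-S)(F^\flat-F'').\tag{17}$$
We collect waves of three kinds.

(a) Each term $\gamma a_\alpha$, $\alpha=(c,t,\zeta)$, produced at an active word of level $l$ gives the wave $\gamma\zeta W_{T+t}(\cdot-c)$. Its weight is $(A\theta)^{-l}$. By Lemma 1(i) and (16), the expected number of terms at this word is at most $C(C_0m\theta)^lB/\log T$, where $C$ now depends on $\theta$ and $\varepsilon$. The expected total weight is at most
$$\frac{CB}{\log T}\sum_l\Bigl(\frac{4C_0m}{A}\Bigr)^l\le\frac{CB}{\log T}.$$

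(b) For each word of level $K$ and each $c\in V_\nu$, take the wave $F_\nu(c)W_T(\cdot-c)$. Its weight is
$$(A\theta)^{-K}\max\{1,\theta^{2K}|F_\nu(c)|^2\}.$$
By (16), the expected total weight is at most $C(4C_0/A)^KB=Cm^{-2K}B\le CB/\log T$.

(c) Let $G$ be the sum of all the functions $F^\sharp$. For $c$ in its support, take the wave $G(c)W_T(\cdot-c)$ with weight $\max\{1,|G(c)|^{2/(1+\beta)}\}$. Each $F^\sharp$ occupies at most the fraction $r^{-2}$ of its cube. Hence the support of $G$ has at most $C^K\rho_K^{-2}\rho_0^d$ points, and by (16), $\mathbf E\|G\|^2\le C^KB$. By Hölder's inequality, the expected total weight is at most $C^K\rho_K^{-\beta}B\le B/\log T$.

Let $\Lambda_Q(c,t)$ be the sum of $|\gamma|^2w^{-1-\beta}$ over the collected waves with center $c$ and radius $T+t$. We estimate its expectation.

By Lemma 1(ii), (16), and the choice of $\theta$, an active word of level $l$ contributes at most
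$$C\theta^{-2l}\rho_l^{-1}\cdot(C_0\theta)^l\cdot(\theta/A)^l=C\rho_l^{-1}(C_0/A)^l,$$
and only when $\rho_l<t\le2\rho_l$. A word of level $K$ contributes at most $(C_0/A)^K$, and the waves (c) at most 1, in both cases only when $t=0$. Consequently
$$\mathbf E\Lambda_Q(c,t)\le\pi(t)1_{15Q}(c),\qquad \sum_t\pi(t)\le C,\tag{18}$$
with $\pi$ independent of $Q$.

If $\sum_{c,t}\Lambda_Q(c,t)>\rho_0^{d+1}$, we *reject* $Q$ and discard all its waves. By (18), this has probability at most $C/\rho_0$. The waves of the lemma are those of the cubes that are not rejected. They satisfy the second inequality in (15).

*The error.* By (13) and (17), the error in (14) is the image under $\mathcal W$ of three kinds of terms. In estimating them we use the bounded overlap of the cubes $15Q$.

First, there are the functions $1_QF$ for rejected cubes. Their sum has mean square norm at most $CT^d/\rho_0$.

Second, there are the functions $F_\nu$ with $i=l+1$. By (16), the root mean square norm of their sum is at most
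$$C\sum_l4^{l+1}(C_0\varepsilon)^{(l+1)/2}\theta^{-l/2}\,T^{d/2}\le C\sqrt\varepsilon\,T^{d/2},$$
where $C$ depends only on $d$.

Third, there are the last terms in (17), and the errors made in replacing $u_t$ by $W_t^*$. Fix a word and add its contributions from all cubes. The operator $\mathcal W(I-S)$ has norm at most $3\rho_l^{-2}$. By (6) and Young's inequality, the replacement costs at most $\rho_l^{-1}(\sum\Gamma_\alpha^2)^{1/2}$. By Lemma 1(iii) and (16), the root mean square of all these errors together is at most $C^K\rho_K^{-1}T^{d/2}=o(T^{d/2})$.

We now fix $\varepsilon$ small in terms of $\delta$. By Markov's inequality, (14) holds with probability at least $1/2$ for large $T$.

*The first inequality in* (15). For fixed $x$, its left side is a sum of independent variables, one for each initial cube, with values in $[0,\sqrt T]$. A spherical shell of unit thickness contains at most $CT^{d-1}$ lattice points of the ball $|c|\le4T$. By (18), the sum therefore has expectation at most $CT^{d-1}$. By Chernoff's inequality, it exceeds a suitable multiple of $T^{d-1}$ with probability at most $e^{-c\sqrt T}$.

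Apply this at the lattice points of the ball $|x|\le8T$. The sum changes by a bounded factor on a unit cube, so with probability tending to 1 the inequality holds for all $|x|\le7T$. For $|x|>7T$ it is automatic, since the denominators are at least $T^2$ and the numerators add up to at most $C\rho_0T^d$. ∎

## 3

A *radial neuron* on $\mathbf R^d$ is a function $\sigma_k(v-|x-c|^2)$, and a *radial network* is a linear combination of radial neurons. We first approximate a single radial function.

**LEMMA 3.** *Let $0<\beta<1$, $T\ge1$, and $v_0\ge0$. Suppose that, for all $i$ and $M$,*
$$|G^{(i)}(v)|\le C_{i,M}T^i(1+T|v-v_0|)^{-M},\qquad v\ge0.\tag{19}$$
*For every $L\ge1$ there is a combination $G_L$ of at most $CL$ functions $\sigma_k(v_j-v)$ such that*
$$|(G-G_L)^{(i)}(v)|\le CT^iL^{-(k+1-i)(1-\beta)}(1+T|v-v_0|)^{-M}$$
*for $0\le i\le\min(k,1)$. For $i=1$ the estimate is understood almost everywhere.*

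*Proof.* Multiply $G$ by a smooth cutoff that equals 1 for $T|v-v_0|\le L^\beta$ and 0 for $T|v-v_0|\ge2L^\beta$. By (19), the discarded part satisfies the required estimate.

To the remaining part apply a local spline quasi-interpolant of degree $k$, with simple knots and mesh $h=L^{\beta-1}/T$. Its error in the $i$th derivative at $v$ is at most $Ch^{k+1-i}$ times the maximum of the $(k+1)$st derivative within distance $Ch$ of $v$; see [6, Chaps. 5 and 7]. The spline has $O(L)$ knots and vanishes for large $v$, so it has the stated form. ∎

We shall use Rosenthal's inequality [14]. If $X_j$ are independent and centered, $|X_j|\le\eta$, and $\sum\mathbf EX_j^2=V$, then for $q\ge2$
$$\mathbf E\Bigl|\sum X_j\Bigr|^q\le C_q\bigl(V^{q/2}+\eta^{q-2}V\bigr).\tag{20}$$

Fix a smooth radial function $\phi$ that equals 1 for $|\omega|\le1$ and 0 for $|\omega|\ge2$. Let $P_T$ be the Fourier multiplier $\phi(\omega/T)$, and let $\Delta_T=P_T-P_{T/2}$. From now on $T$, $T_0$, and $R$ are powers of 2. Write $H^s=W_2^s$. For a fixed positive integer $M_0$, put
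$$\|f\|_*=\|(1+|x|^2)^{M_0}f\|_{H^s(\mathbf R^d)}.$$

**LEMMA 4.** *Let $d/2<s<(k+1)d$, $0<\delta<1$, and $R\ge2$. Let $f$ be a real function supported in $D$, with $\|f\|_{H^s}\le1$. There are a radial network $g$ with at most $CR^d/\log R$ neurons and a function $f^*$ such that*
$$\sup_{\mathbf R^d}|f-g-f^*|\le CR^{-s},\qquad \|f^*\|_*\le C_1\delta.$$
*The constant $C$ may depend on $\delta$, but $C_1$ does not.*

*Proof.* Since $\|f\|_\infty\le C$, we may assume that $R$ is large. For a small $\beta>0$, put
$$\begin{array}{llll}
L_T=(R/T)^{d-\beta},&\epsilon_T=L_T^{-k(1-\beta)},&\vartheta_T=\beta,&\text{if }1\le T\le R,\\[2pt]
L_T=(R/T)^{d+\beta},&\epsilon_T=1,&\vartheta_T=1-\beta,&\text{if }R<T\le R^{1+\beta}.
\end{array}$$
Because $d/2<s<(k+1)d$, we can fix $\beta\le1/4$ so that $2s-d>2\beta$, $(k+1)(1-\beta)(d-\beta)\ge s$, and for all these $T$,
$$T^{-2s}\epsilon_T^2L_T^{\vartheta_T-2}\le R^{-2s}\min(T/R,R/T)^{2\beta},\qquad T^{-s-1/4}\epsilon_T/L_T\le R^{-s-\beta}.\tag{21}$$
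Write $f=P_{T_0}f+\sum_{T>T_0}\Delta_Tf$, with a large constant $T_0$ depending on $\delta$.

*The lowest and the highest frequencies.* Let $\Phi$ be a radial Schwartz function whose Fourier transform equals 1 for $|\omega|\le2$ and 0 for $|\omega|\ge3$. If $h$ has spectrum in $|\omega|\le2T$, then
$$h(x)=\sum_{c\in\mathbf Z^d}h(c/T)\Phi(Tx-c),\qquad \sum_c|h(c/T)|^2=T^d\|h\|_{L_2}^2.\tag{22}$$
As a function of $v=|x|^2$, $\Phi$ satisfies (19) with $T=1$ and $v_0=0$.

For $h=P_{T_0}f$, the series converges in the Schwartz space, uniformly in $f$. Keep a bounded number of terms, so that the rest has $\|\cdot\|_*\le\delta$, and put the rest into $f^*$. Approximate each kept term by Lemma 3 with $L=R^{d-\beta}$. The error is $O(R^{-s})$.

For $h=\Delta_Tf$ with $T>R^{1+\beta}$, put $\tau=R^{-s}(R/T)^\beta$. Omit the terms of (22) with $|h(c/T)|\le\tau$. To each of the others apply Lemma 3 with $L=|h(c/T)|^2/\tau^2$. The error in every term is at most $C\tau(1+|Tx-c|)^{-d-1}$. The total error over all $c$ and $T$ is thus $O(R^{-s})$. The number of neurons used is at most
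$$CR^d\sum_{T>R^{1+\beta}}(R/T)^{2s-d-2\beta}=O(R^d/\log R).$$

*The middle frequencies.* Let $T_0<T\le R^{1+\beta}$ and $h=\Delta_Tf\ne0$. Apply the multiplier $e^{-i|\omega|}$ to $h$, and let $F(y)$ be the value of the result at $y/T$. Then
$$h(x)=(\mathcal WF)(Tx),\qquad \|F\|^2=T^d\|h\|_{L_2}^2.$$
Since $f$ is supported in $D$, the kernel estimate (5) gives $|F(y)|\le C|y|^{-M}$ for $|y|>3T$.

Apply Lemma 2 to the restriction of $F/\|h\|_{L_2}$ to $|y|\le3T$, dropping terms with $\gamma_j=0$. Put
$$g_j(x)=\|h\|_{L_2}\operatorname{Re}\bigl(\gamma_jW_{t_j}(Tx-c_j)\bigr),\qquad h_T^*=h-\sum_jg_j.$$
The spectrum of $h_T^*$ lies in $T/8\le|\omega|\le3T$. Moreover,
$$\|h_T^*\|_{L_2}\le\delta\|h\|_{L_2}+CT^{-M},\qquad |h_T^*(x)|\le C(T|x|)^{-M}\quad\text{for }|x|\ge7.$$
Multiplication by a polynomial does not enlarge the spectrum. By almost orthogonality, $\|\sum_Th_T^*\|_*\le C_1\delta$ if $T_0$ is large enough. We put this sum into $f^*$.

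It remains to approximate the sum of all the $g_j$. From now on $j$ runs over the waves of all middle frequencies, and $T$ denotes the frequency to which $j$ belongs. Put
$$b_j=T^{-s-(d-1)/2}|\gamma_j|,\qquad \chi_j(x)=\bigl(1+\bigl||Tx-c_j|-t_j\bigr|\bigr)^{-1}.$$
Differentiating a radial Fourier integral with respect to $|x|^2$ gives a constant multiple of the corresponding integral in dimension $d+2$. Applying (5) in the dimensions $d+2i$, we find that $g_j/b_j$, as a function of $v=|x-c_j/T|^2$, satisfies (19) with $v_0=(t_j/T)^2$.

If $k\ge1$ and $T\le R$, subtract from $g_j$ the network given by Lemma 3 with $L=L_T$. Otherwise subtract nothing. In either case the remainder $H_j$ is radial about $c_j/T$, and
$$|H_j|+T^{-1}|\nabla H_j|\le Cb_j\epsilon_T\chi_j^M.\tag{23}$$

*Random rounding.* Let $U_j$ be independent and uniform on $(0,1)$. Put
$$\eta_j=\frac{b_j\epsilon_T}{L_Tw_j},\qquad \widetilde H_j=\eta_j\lfloor H_j/\eta_j+U_j\rfloor,\qquad e_j=H_j-\widetilde H_j,\qquad e=\sum_je_j.$$
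The $e_j$ are independent and centered. By (15) and (21),
$$|e_j|\le\eta_j\le R^{-s-\beta}.\tag{24}$$

A *jump sphere* of $j$ is a sphere about $c_j/T$ on which $H_j/\eta_j+U_j$ is an integer. By Banach's indicatrix formula, the expected number of jump spheres is the variation of $H_j/\eta_j$ along a radius. By (23), this is at most $CL_Tw_j$. By (14), the expected number of all jump spheres, together with the number of neurons just subtracted, is at most
$$C\sum_TL_TT^d/\log T\le CR^d/\log R.\tag{25}$$

For real $a,a'$, the variance of $\lfloor a+U_j\rfloor-\lfloor a'+U_j\rfloor$ is at most $\min(1,|a-a'|)\le|a-a'|^{\vartheta_T}$. Hence (23) gives
$$\mathbf E|e_j(x+z)-e_j(x)|^2\le Cb_j^2w_j^{-1-\beta}\epsilon_T^2L_T^{\vartheta_T-2}(T|z|)^\beta\bigl(\chi_j(x)^M+\chi_j(x+z)^M\bigr).$$
Taking $a'=0$ gives the analogous estimate for $\mathbf Ee_j(x)^2$, without the factor $(T|z|)^\beta$.

We sum these estimates using (15), (21), and $\chi_j(x)\le C/(1+|x|)$. We then integrate against the kernel of $P_T$, where $T$ is now a free parameter with $R\le T\le R^2$. The result is
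$$\mathbf E|P_Re(x)|^2\le CR^{-2s}(1+|x|)^{-M},$$
$$\mathbf E|e(x)-P_Te(x)|^2\le CR^{-2s}(R/T)^\beta(1+|x|)^{-M}.$$

Put $e^{(R)}=P_Re$, and $e^{(T)}=\Delta_Te$ for $R<T\le R^2$. Let $\bar e=e-P_{R^2}e$, so that $e=\sum_Te^{(T)}+\bar e$. By (20) and (24), for every $q\ge2$,
$$\mathbf E|e^{(T)}(x)|^q\le CR^{-sq}(R/T)^{\beta q/2}(1+|x|)^{-M},\qquad \mathbf E|\bar e(x)|^q\le CR^{-sq-\beta q/2}.\tag{26}$$
We fix a large $q$, depending only on $d$, $s$, and $\beta$.

*Truncation.* Let $\tau_T=BR^{-s}(R/T)^{\beta/4}$, with a large constant $B$. Let $y_T$ equal $e^{(T)}$ where $|e^{(T)}|>\tau_T$, and 0 elsewhere. Since $P_{2T}e^{(T)}=e^{(T)}$,
$$\Bigl\|\sum_Te^{(T)}-\sum_TP_{2T}y_T\Bigr\|_\infty\le C\sum_T\tau_T\le CBR^{-s}.$$
From $|y_T|^2\le\tau_T^{2-q}|e^{(T)}|^q$ and (26), we get
$$\mathbf E\|P_{2T}y_T\|_*^2\le CB^{2-q}(R/T)^{\beta q/4-2s}.$$
For large $B$, it follows that $\|\sum_TP_{2T}y_T\|_*\le\delta$ with probability at least $0.9$. We put this sum into $f^*$ as well.

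*The finest scale.* We claim that $\|\bar e\|_\infty\le CR^{-s}$ with probability tending to 1 as $R\to\infty$.

By (23) and (25), the Lipschitz constants of the functions $H_j/\eta_j$ add up to at most $CR^{d+2}$. There are at most $CR^{2d}$ indices $j$, so $\|e\|_\infty\le CR^{2d-s}$. It follows that both $\sum H_j$ and $P_{R^2}e$ have Lipschitz constant at most $CR^{2d+2-s}$.

Let $\zeta=R^{-2d-2}$. Take a $\zeta$-net of the ball $|x|\le2R$ with at most $CR^{d(2d+3)}$ points. For a point $x$ of the net, let $Z(x)$ be the number of indices $j$ that have a jump sphere within distance $2\zeta$ of $x$. It is a sum of independent indicators, with $\mathbf EZ(x)\le CR^{d+2}\zeta\le C$. Hence $\mathbf EZ(x)^q\le C$.

By (26) and Markov's inequality, with probability tending to 1,
$$Z(x)\le R^\beta,\qquad |\bar e(x)|\le R^{-s}\tag{27}$$
at every point of the net. Together with (24) and the Lipschitz bounds, this gives $|\bar e|\le CR^{-s}$ on the whole ball $|x|\le2R$.

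By (23), the probability that some $H_j/\eta_j+U_j$ leaves $(0,1)$ in the region $|x|\ge R$ is $O(R^{-M})$. If none does, then $e=\sum H_j=O(R^{-s})$ in that region. By the decay of the kernel of $P_{R^2}$, we then have $\bar e=O(R^{-s})$ for $|x|\ge2R$. This proves the claim.

Fix an outcome for which all these events occur and the number of jump spheres is $O(R^d/\log R)$. Each $\widetilde H_j$ is a radial step function of compact support. Replace each of its steps by a monotone spline transition made of $k+1$ radial neurons. For $k=0$ this only assigns the value on the jump sphere.

Choose the transition zones of one $j$ to be disjoint and to lie within distance $\zeta$ of the jump spheres. By (24) and (27), this changes $\sum\widetilde H_j$ by at most $CR^{-s}$. Let $g$ be the sum of all the networks constructed in the proof. ∎

*Proof of the upper estimate in Theorem* 1. Consider the stereographic map
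$$X(x)=\frac{(2x,\,1-|x|^2)}{1+|x|^2}\in\mathbb S^d.$$
To a function $f$ on $\mathbf R^d$ we associate the function on $\mathbb S^d$ that equals $(1+|x|^2)^{-k}f(x)$ at $X(x)$ and 0 at the omitted pole.

The quotient $(v-|x-c|^2)/(1+|x|^2)$ is an affine function of $X(x)$, and it equals $-1$ at the pole. Hence radial neurons become neurons of the form (1). If $M_0$ is large, the associated function has $H^s(\mathbb S^d)$ norm at most $C\|f\|_*$. This follows from the chain rule for integer $s$, and by interpolation in general.

First let $U$ be the unit ball of $H^s(\mathbb S^d)$, with $d/2<s<(k+1)d$. Use a fixed finite partition of unity subordinate to open hemispheres. After a rotation, each part of $f\in U$ corresponds to a function supported in $D$. Apply Lemma 4 to each part, with $R\asymp(n\log n)^{1/d}$ chosen so that at most $n$ neurons are used in all. Spend another $n$ neurons on the sum of the remainders $f^*$. This gives
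$$E_{2n}(U)\le C(\delta)(n\log n)^{-s/d}+C_2\delta E_n(U),$$
where $C_2$ does not depend on $\delta$. For bounded $n$ this inequality is trivial.

Choose $\delta$ so that $C_2\delta\,4^{s/d}\le1/2$. The numbers $A_n=(n\log n)^{s/d}E_n(U)$ then satisfy $A_{2n}\le C+A_n/2$. They are therefore bounded along the powers of 2, and by the monotonicity of $E_n$ they are bounded for all $n$.

All the other spaces in the theorem embed in $B^s_{p,\infty}$ for some finite $p\ge2$ with $s>d/p$. By the same localization, we may assume that $f$ is supported in $D$ and has norm at most 1 in $B^s_{p,\infty}(\mathbf R^d)$. It is then also bounded in $B^s_{2,\infty}$. Choose
$$\max(s,d/2)<s_1<(k+1)d,\qquad d/2<s_0<\min(d,sp/2).$$
We have $\|P_Rf\|_{H^{s_1}}\le CR^{s_1-s}$.

For $T>R$, let $y_T$ equal $\Delta_Tf$ where $|\Delta_Tf|>R^{-s}(R/T)^\beta$, and 0 elsewhere. Since $\|\Delta_Tf\|_{L_p}\le CT^{-s}$,
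$$\|y_T\|_{L_2}\le CR^{-s}(R/T)^{sp/2-\beta(p/2-1)}.$$
For small $\beta$, the function $f_0=\sum_{T>R}P_{2T}y_T$ therefore satisfies
$$\|f_0\|_{H^{s_0}}\le CR^{s_0-s},\qquad \|f-P_Rf-f_0\|_\infty\le CR^{-s}.$$
Multiply $P_Rf$ and $f_0$ by a fixed smooth cutoff equal to 1 on $D$, and apply the result for $H^{s_1}$ and $H^{s_0}$. With $R\asymp(n\log n)^{1/d}$, the total error is $O(R^{-s})$. ∎

## 4

The lower estimate in (3) follows from the known counting method [8, 19]. We give a version that also applies to $\mathcal M$.

**LEMMA 5.** *Fix $k$, $l$, and the dimension of a Euclidean space. Let $Y$ be a set of at most $N^C$ of its points, and give $\mathbf R^Y$ the normalized Euclidean norm. Suppose that $f_1,\dots,f_N\in\mathbf R^Y$ satisfy*
$$\|f_i\|\ge c\epsilon N^{-1/2},\qquad \Bigl\|\sum a_if_i\Bigr\|\le C\epsilon N^{-1/2}|a|\quad(a\in\mathbf R^N).\tag{28}$$
*There is a constant $c'>0$ with the following property. If $N$ is large and $n\log N\le c'N$, then some sum $\sum\pm f_i$ is at distance at least $c'\epsilon$ from every function $\sum_{j=1}^na_j\sigma_k(P_j)$ with $\deg P_j\le l$.*

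*Proof.* The sets $\{x\in Y:P(x)\ge0\}$ are determined by the faces of an arrangement of $|Y|$ hyperplanes in the space of polynomials. This space has fixed dimension, so there are at most $N^C$ such sets. On $Y$, the networks therefore lie in a union of at most $N^{Cn}$ linear subspaces, each of dimension at most $Cn$.

Fix one subspace. The distance of $\sum a_if_i$ from it is a convex function of $a$, with Lipschitz constant $C\epsilon N^{-1/2}$. For independent random signs $a_i$, its mean square is at least $c^2\epsilon^2-Cn\epsilon^2/N\ge c^2\epsilon^2/2$.

By Talagrand's inequality [17], a convex 1-Lipschitz function of independent signs deviates from its median by more than $u$ with probability at most $4e^{-u^2/16}$. Hence the distance is less than $c\epsilon/4$ with probability at most $4e^{-c''N}$. For small $c'$, the sum of these probabilities over all the subspaces is less than 1. ∎

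*Proof of the lower estimate in Theorem* 1. In a fixed chart take $N\asymp R^d$ functions $f_i=R^{-s}\psi(R(x-x_i))$ with disjoint supports, where $\psi$ is a smooth bump with $\psi(0)=1$. All the sums $\sum\pm f_i$ are bounded in $B^s_{\infty,1}$, and hence in each space of the theorem. On $Y=\{x_i\}$, condition (28) holds with $\epsilon=R^{-s}$. Take $R^d$ comparable to a sufficiently large multiple of $n\log n$. ∎

*Proof of Theorem* 2. Under the stereographic map, $\sigma(v\cdot X+b)$ becomes $\sigma(a|x|^2+v'\cdot x+b')$. The upper estimate for $W_p^s(D)$ therefore follows by extension from Theorem 1 with $k=0$. The lower estimate is proved with the same bumps as above.

We turn to $\mathcal M$. Suppose that $f(x)=\int g_v(v\cdot x)\,dv$, where the transforms $\hat g_v$ vanish at 0 to order at least $d$. Fourier inversion in polar coordinates gives, for $s\ge0$,
$$\int|\omega|^{2s}|\hat f(\omega)|^2d\omega\le C\iint|\lambda|^{2s+1-d}|\hat g_v(\lambda)|^2\,d\lambda\,dv.\tag{29}$$

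Every $f\in\mathcal M$ equals $\int g_v(v\cdot x)\,dv$ on $D$, with $g_v(u)=\int_{-u}^1c(v,b)\,db$ for $|u|\le1$. Extend the $g_v$ to uniformly Lipschitz functions supported in $[-2,2]$. Their parts with spectrum in $|\lambda|\le1$ contribute a function all of whose derivatives are bounded. By (29), the remaining parts contribute a function bounded in $H^{(d+1)/2}(\mathbf R^d)$. Thus $\mathcal M$ is bounded in $H^{(d+1)/2}(D)$. Since $d/2<(d+1)/2<d$, the upper estimate in (4) follows.

For the lower estimate, choose $\psi=\psi_0^{(d)}$ with $\psi_0\in C_0^\infty(-1,1)$, such that $\psi(0)\ne0$ and $|\psi'|\le1$. Take $\asymp R^{d-1}$ disjoint caps $A$ of radius $c/R$ on the sphere $|v|=1$, with $c$ small. Take also the points $b_0\in(2/R)\mathbf Z\cap[-1/2,1/2]$.

The $N\asymp R^d$ densities $1_A(v)\psi'(R(b-b_0))$ have disjoint supports. They generate the functions
$$f_{A,b_0}(x)=-R^{-1}\int_A\psi\bigl(-R(v\cdot x+b_0)\bigr)\,dv,$$
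so every sum $\sum\pm f_{A,b_0}$ belongs to $\mathcal M$.

We have $|f_{A,b_0}|\ge cR^{-d}$ on the intersection of $D$ with a slab of width $c/R$ that passes within distance $1/2$ of the origin. Hence $\|f_{A,b_0}\|_{L_2(D)}\ge cR^{-d-1/2}$.

Next, let $g(u)=R^{-1}\sum a_{b_0}\psi(-R(u+b_0))$. By disjointness of the supports,
$$\int|\lambda|^{-2j}|\hat g(\lambda)|^2d\lambda\le CR^{-3-2j}\sum a_{b_0}^2$$
for $j=0$ and $j=d$. By Hölder's inequality, it also holds for $j=(d-1)/2$. Now (29) with $s=0$ gives
$$\Bigl\|\sum a_{A,b_0}f_{A,b_0}\Bigr\|_{L_2(D)}\le CR^{-d-1/2}|a|.$$

Thus (28) holds in $L_2(D)$ with $\epsilon=R^{-(d+1)/2}$. The functions $f_{A,b_0}$ are uniformly bounded and uniformly Lipschitz. So (28) remains true on the points of $D$ in a grid of step $R^{-C}$, for a large constant $C$. Lemma 5, with $R^d$ comparable to a large multiple of $n\log n$, completes the proof. ∎

*Remarks.* (1) For $s<d$, the upper estimate in (3) holds for every bounded activation function that tends to 0 at $-\infty$ and to 1 at $+\infty$, such as the logistic function. In each use of Lemma 4 with $k=0$, replace every unit step on the sphere by a sufficiently steep copy of the activation. Outside thin neighborhoods of the jumps, the change is as small as we please. Inside them, it is controlled by (24) and (27) for the rounded functions. For the splines of Lemma 3, each jump is at most twice the local error bound, so that bound is preserved up to a constant.

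(2) By [5], the parameters of networks that attain (3) cannot be chosen to depend continuously on $f$. In our construction they are chosen at random, with probabilities that depend nonlinearly on $f$ through the Riesz products.
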